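\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathsf{E}}
\newcommand{\sense}{\mathsf{sense}}
\newcommand{\comm}{\mathsf{comm}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Threshold Policies for Integrated Sensing and Communication: A Short Proof by Interchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the threshold theorem of Soleymani, Assaad, and Baras for status updating via integrated sensing and communication (ISAC). In each slot, a base station either senses a remote source or sends it the stored measurement. Each operation has a fixed cost and a fixed positive success probability, and the aim is to minimise the expected discounted sum of these costs and the age of information (AoI) at the source. The theorem says that it is optimal to communicate when the source AoI exceeds a threshold that is nondecreasing in the base-station AoI, and to sense otherwise. We compare sensing followed by communication with the same two actions in reverse order. The only term that couples the two ages cancels, and concavity handles what remains. The argument needs neither the marginal dominance property used in the original proof nor its orderings of the success probabilities and the costs. It also shows that every threshold is finite.
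\end{abstract}

\begin{IEEEkeywords}
Age of information, interchange arguments, Markov decision processes, threshold policies.
\end{IEEEkeywords}

\section{Introduction}
Integrated sensing and communication (ISAC) lets one base station both observe a remote agent and tell the agent what it has observed. If the two operations cannot share a time slot, the base station must keep choosing between taking a new measurement and delivering the one it already holds. The quality of this choice can be judged by the age of information (AoI) at the agent, that is, by how old the agent's latest measurement is~\cite{kaul}.

Soleymani, Assaad, and Baras~\cite{sab} model the choice as a discounted Markov decision process (MDP) whose state is a pair of ages. Their main theorem states that a nondecreasing switching curve is optimal, provided that communication is at least as reliable and at least as costly as sensing. Our purpose is to derive this theorem from a single identity, by an argument that is short even when every step is written out.

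\subsection{Related Work}
Three lines of work bear on the result and on our proof.

\subsubsection{Freshness with Two Ages}
Threshold rules for joint sampling and transmission appear in Zhou and Saad~\cite{zhou} and in Gong \emph{et al.}~\cite{gong}. Gu \emph{et al.}~\cite{gu} studied a half-duplex relay with the same transition law as here, under a constrained average-cost criterion and with no ordering of the link reliabilities. They used subadditivity to obtain a switching structure in the relay age and the gap between the two ages. We treat only the discounted criterion.

\subsubsection{Timely Sensing and Communication}
The proof in~\cite{sab} expands the difference of the two action values over one slot. This leaves a value-function term that depends on both ages. In one coordinate, the term is controlled by the ordering of the reliabilities. In the other, it is controlled by \emph{marginal dominance}, an inequality between vertical and diagonal increments of the value function, which is stated there without proof.

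Zanni, Assaad, and Soleymani~\cite{zas} developed this approach in detail for a model with a third, joint action. They first obtain monotonicity and concavity in the receiver's age by value iteration, then the optimality of sensing on the diagonal, then a recursion for diagonal increments, and then marginal dominance~\cite[Lemma~8]{zas}. The monotonicity, the concavity in the receiver's age, and the slope bound in our Lemma~\ref{lem:concave} have counterparts in~\cite[Lemmas~3 and~4]{zas}.

\subsubsection{Interchange Arguments}
Our tools are classical. Swapping two consecutive actions goes back at least to Bellman's gold-mining problem~\cite[Ch.~II]{bellman}. A recursion for the advantage of one action in terms of its own positive and negative parts was used by Berry for two-armed bandits~\cite{berry}, and our identity~\eqref{eq:key} is of that type. Viewing a value function as an envelope of affine policy costs is familiar from partially observed control~\cite{smallwood}.

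\subsection{Contributions and Outline}
Our contribution is the observation that an interchange separates the two ages in this model. A failed attempt leads to the same state whichever action was tried, so the coupling term cancels over two slots. As a result, increments of the value function in different directions never have to be compared. Marginal dominance and the analysis of the diagonal leading up to it drop out of the proof. We recover~\cite[Lemma~1 and Theorem~1]{sab} in full, and we obtain finite nondecreasing thresholds for all positive success probabilities and all nonnegative costs.

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:results} contains the whole proof. Section~\ref{sec:numerical} solves one instance exactly, and Section~\ref{sec:conclusions} gives closing remarks.

\section{Problem Statement}\label{sec:problem}
We use the model of~\cite{sab}, and write $\mathbb N=\{1,2,\ldots\}$.

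\subsection{System Model}
In slot $k=0,1,\ldots$, the base station picks $u_k\in\{\sense,\comm\}$ and then observes the outcome $\omega_k$, a success or a failure. Sensing costs $c_s\ge0$ and, independently of the past, succeeds with probability $\lambda_s\in(0,1]$. A success replaces the stored measurement by a new one. Communication costs $c_c\ge0$ and, independently of the past, succeeds with probability $\lambda_c\in(0,1]$. A success copies the stored measurement to the source. We do not impose the conditions $\lambda_c\ge\lambda_s$ and $c_c\ge c_s$ of~\cite{sab}.

\subsection{Freshness Metric}
The state $S_k=(\alpha^s_k,\alpha^b_k)$ lists the ages of the measurements held by the source and by the base station at the start of slot~$k$. From $S=(i,j)$, the next state is
\[
\begin{cases}
(i+1,1), & \text{if sensing succeeds},\\
(j+1,j+1), & \text{if communication succeeds},\\
S':=(i+1,j+1), & \text{if either action fails}.
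\end{cases}
\]
We apply these rules on all of $\mathbb N^2$. The state space of~\cite{sab}, namely $\{(i,j):1\le j\le i\}$, is closed under them, so the enlargement changes no value or optimal action there.

\subsection{Decision-Making Problem}
A policy $\pi$ chooses each action as a function of the observed history. For a discount factor $\gamma\in(0,1)$, its cost from $S_0=(i,j)$ is
\[
J^\pi(i,j)=\E^\pi\bigg[\sum_{k=0}^\infty\gamma^k\big(\alpha^s_k+c(u_k)\big)\bigg],
\]
where $c(\sense)=c_s$ and $c(\comm)=c_c$. The value function is $V:=\inf_\pi J^\pi$, and $\pi$ is optimal if $J^\pi=V$. Since $\alpha^s_k\le\max\{i,j\}+k$, we have $0\le V(i,j)\le K(i+j)$ for some constant $K$.

\section{Main Results}\label{sec:results}
The value after a success depends on only one of the two ages. Accordingly, put
\begin{align*}
f(i)&:=V(i+1,1), & a&:=\gamma(1-\lambda_s),\\
h(j)&:=V(j+1,j+1), & b&:=\gamma(1-\lambda_c),
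\end{align*}
and note that $a,b\in[0,\gamma)$. The action values of sensing and communication at $S=(i,j)$ are
\begin{align}
Q_s(S)&=r_s(S)+aV(S'),\label{eq:Qs}\\
Q_c(S)&=r_c(S)+bV(S'),\label{eq:Qc}
\end{align}
where
\begin{align*}
r_s(i,j)&:=i+c_s+\gamma\lambda_s f(i),\\
r_c(i,j)&:=i+c_c+\gamma\lambda_c h(j).
\end{align*}

The only general fact we use is the optimality equation for MDPs with countably many states, finitely many actions, and nonnegative costs~\cite{strauch}: $V=\min\{Q_s,Q_c\}$, and a stationary policy attaining this minimum in every state is optimal. (For the first claim, condition on the first slot. For the second, iterate the equation along the policy and discard the nonnegative remainder.)

We begin with the shape of $f$ and $h$. Write $Df(i):=f(i+1)-f(i)$, and similarly for $h$.

\begin{lemma}\label{lem:concave}
The function $V$ is nondecreasing in each coordinate. The sequences $f$ and $h$ are concave, with $Df\ge1/(1-b)$ and $Dh\ge0$.
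\end{lemma}

\begin{IEEEproof}
Given a policy and an initial state, the history is determined by the past outcomes. Hence $V$ is also the infimum over policies that choose $u_k$ from $\omega_0,\ldots,\omega_{k-1}$ alone. Under such a policy $\pi$, the law of the actions and outcomes does not depend on the initial state $(i,j)$.

In slot $k$, the source holds its own initial measurement, of age $i+k$, or that of the base station, of age $j+k$, or a later one, whose age does not involve $i$ or $j$. The actions and outcomes determine which case occurs. The first occurs when no communication has yet succeeded, which has probability at least $(1-\lambda_c)^k$. Therefore,
\[
J^\pi(i,j)=A^\pi i+B^\pi j+C^\pi,
\]
with $A^\pi\ge\sum_{k\ge0}b^k=1/(1-b)$ and $B^\pi\ge0$. The claims follow, because concavity and a common lower bound on increments both pass to a pointwise infimum.
\end{IEEEproof}

The next lemma contains the interchange.

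\begin{lemma}\label{lem:delta}
For all $(i,j)\in\mathbb N^2$, the difference $\Delta:=Q_s-Q_c$ satisfies
\begin{equation}\label{eq:mono}
\begin{aligned}
\Delta(i+1,j)-\Delta(i,j)&\ge\gamma\lambda_c,\\
\Delta(i,j+1)-\Delta(i,j)&\le0.
\end{aligned}
\end{equation}
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: Interchange.}
The optimality equation can be written in two ways:
\[
V=Q_c+\min\{\Delta,0\}=Q_s-\max\{\Delta,0\}.
\]
Use the first for $V(S')$ in~\eqref{eq:Qs} and the second in~\eqref{eq:Qc}. With $S'':=(i+2,j+2)$, this gives
\begin{align*}
Q_s(S)&=r_s(S)+a\,r_c(S')+ab\,V(S'')\\
&\quad+a\min\{\Delta(S'),0\},\\
Q_c(S)&=r_c(S)+b\,r_s(S')+ab\,V(S'')\\
&\quad-b\max\{\Delta(S'),0\}.
\end{align*}
Subtracting cancels $V(S'')$ and leaves
\begin{equation}\label{eq:key}
\boxed{\ \Delta(S)=G(S)+\varphi\big(\Delta(S')\big),\ }
\end{equation}
where $\varphi(t):=a\min\{t,0\}+b\max\{t,0\}$ and
\begin{align}
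G(i,j)&:=\kappa+(a-b)i+\gamma\lambda_s\big[f(i)-bf(i+1)\big]\notag\\
&\qquad-\gamma\lambda_c\big[h(j)-ah(j+1)\big],\label{eq:G}
\end{align}
with the constant $\kappa:=c_s-c_c+a(1+c_c)-b(1+c_s)$.

\noindent\textit{Step 2: Monotonicity of $G$.}
By Lemma~\ref{lem:concave},
\begin{align*}
Df(i)-b\,Df(i+1)&\ge(1-b)Df(i)\ge1,\\
Dh(j)-a\,Dh(j+1)&\ge(1-a)Dh(j)\ge0.
\end{align*}
So the increment of $G$ in $i$ is at least $a-b+\gamma\lambda_s=\gamma\lambda_c$, and its increment in $j$ is at most $0$. That is, \eqref{eq:mono} holds with $G$ in place of $\Delta$.

\noindent\textit{Step 3: From $G$ to $\Delta$.}
Set $\Delta_0:=0$ and
\[
\Delta_{n+1}(S):=G(S)+\varphi\big(\Delta_n(S')\big).
\]
Since $\varphi$ is nondecreasing, the last term is nondecreasing in $i$ and nonincreasing in $j$ whenever $\Delta_n$ is. By Step~2 and induction, $\Delta_n$ satisfies~\eqref{eq:mono} for every $n\ge1$. Since $\varphi$ is $\gamma$-Lipschitz, applying~\eqref{eq:key} $n$ times yields
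\[
|\Delta_n(i,j)-\Delta(i,j)|\le\gamma^n|\Delta(i+n,j+n)|.
\]
The right side tends to $0$, because $V$, and hence $\Delta$, grows at most linearly. Thus \eqref{eq:mono} passes to $\Delta$.
\end{IEEEproof}

The switching curve can now be read off from the sign of~$\Delta$.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$, $\lambda_s,\lambda_c\in(0,1]$, and $c_s,c_c\ge0$. There is a nondecreasing function $\tau:\mathbb N\to\mathbb N\cup\{0\}$ such that the stationary policy
\[
\pi^\star(i,j)=
\begin{cases}
\sense, & i\le\tau(j),\\
\comm, & i>\tau(j),
\end{cases}
\]
is optimal. If $c_c\ge c_s$, then $\tau(j)\ge j$ for every $j$.
\end{theorem}

\begin{IEEEproof}
It is optimal to sense where $\Delta\le0$ and to communicate elsewhere. By the first inequality in~\eqref{eq:mono}, the set $\{i\in\mathbb N:\Delta(i,j)\le0\}$ is a finite, possibly empty, initial segment of $\mathbb N$. Let $\tau(j)$ be its size. By the second inequality, the set for $j$ is contained in the set for $j+1$, so $\tau(j)\le\tau(j+1)$. Finally, \eqref{eq:Qs} and~\eqref{eq:Qc} give
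\[
\Delta(j,j)=c_s-c_c+\gamma\lambda_s\big[f(j)-h(j)\big],
\]
and $f(j)\le h(j)$ because $V$ is nondecreasing. Hence $c_c\ge c_s$ implies $\Delta(j,j)\le0$, that is, $\tau(j)\ge j$.
\end{IEEEproof}

Taking $\lambda_c\ge\lambda_s$ and $c_c\ge c_s$ and restricting to $j\le i$ gives~\cite[Theorem~1]{sab}, with ties resolved in favour of sensing as they are there. The value $\tau(j)=+\infty$, which that statement allows, never occurs.

\section{Numerical Analysis}\label{sec:numerical}
This section is not needed for the proof. It illustrates the results on an instance that can be checked by hand. Take $\gamma=\lambda_s=\frac12$, $\lambda_c=1$, and $c_s=c_c=0$, so that $a=\frac14$ and $b=0$. Put
\[
H:=\frac{50i+52}{30},\qquad L:=\frac{30i+25j+51}{30},
\]
and $e:=H-L=(20i-25j+1)/30$. The function $\min\{H,L\}$ equals $H$ on the diagonal and $L$ at the states $(i+1,1)$. Substituting it for $V$ in~\eqref{eq:Qs} and~\eqref{eq:Qc} gives
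\[
Q_s=H-\tfrac14\max\{e-\tfrac16,0\},\qquad Q_c=L.
\]
The smaller of these is $H$ if $e\le0$ and $L$ if $e>0$, so $\min\{H,L\}$ solves the optimality equation. It therefore equals $V$, since iterating the equation $n$ times shows that two solutions of linear growth differ at each state by $O(n\gamma^n)$. Consequently,
\[
\Delta=e-\tfrac14\max\{e-\tfrac16,0\},\qquad
\tau(j)=\lceil 5j/4\rceil-1,
\]
and the thresholds begin $1,2,3,4,6,7,8,9,11$. Here \eqref{eq:G} evaluates to $G=e-\frac14(e-\frac16)$, while $\varphi(\Delta(S'))=\frac14\min\{e-\frac16,0\}$. Their sum is $\Delta$, as~\eqref{eq:key} requires. Wherever $e\ge\frac16$, the increment of $\Delta$ in $i$ equals $\frac12=\gamma\lambda_c$, so the first bound in~\eqref{eq:mono} is attained.

\section{Conclusions}\label{sec:conclusions}
We derived the monotone switching curve of the discounted two-action ISAC problem from one interchange identity and the fact that the value function is an infimum of affine functions. The proof bypasses marginal dominance, requires no ordering of the reliabilities or the costs, and yields finite thresholds. It relies on there being exactly two actions, since it expresses the value function through a single difference. Whether a similar cancellation shortens the three-action analysis of~\cite{zas} is left for future work.

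\end{document}
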